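# Provable Scaling Laws for Test-Time Compute under Systematic Judging Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pan, Li, Ding and Zhou proved that a knockout tournament among the samples of a large language model (LLM) fails with vanishing probability, provided that the judge favors the correct solution in *every* pair of a correct and an incorrect solution. We determine how far this requirement can be relaxed. Let each incorrect solution fool the judge against its own fraction $\alpha$ of the correct solutions, however often the comparison is repeated. For every $\alpha<1/4$, we give an algorithm whose failure probability still decays to zero exponentially. The constant $1/4$ is sharp: for every larger $\alpha$, there are problems on which no amount of compute gives vanishing failure probability. For $\alpha<2/9$, a second algorithm runs in polynomial time, and at high confidence its expected number of LLM calls is optimal up to one logarithmic factor. It therefore improves both the assumption and the cost of the knockout theorem.

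## 1 Introduction

A simple way to make an LLM more reliable is to sample many solutions and let the model compare them in pairs. Chen et al. [1] gave this approach a rigorous basis. Suppose that a sample is correct with probability at least $p$, and that every correct solution beats every incorrect one with probability at least $1/2+\gamma$. Their main theorem [1, Theorem 2.3] says that a knockout tournament with $N$ candidates and $K$ comparisons per match satisfies

$$
\mathbb P(\text{failure})\le (1-p)^N+\lceil\log_2N\rceil e^{-2K\gamma^2}. \tag{1}
$$

Repetition removes random errors, but it cannot fix a pair that the judge consistently gets wrong. Recent experiments attribute most of the residual error of LLM self-evaluation to bias [2].

**Goal of this work.** Following [1], we say that an algorithm has a *provable scaling law* if its failure probability on a given problem tends to zero as its compute grows. We ask how much systematic error is compatible with such a law.

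**Limitations of existing methods.** Chen et al. point out that their every-pair condition is fragile [1, Remark 2.2]. Indeed, an arbitrarily small fraction of misjudged pairs can stop the knockout tournament from converging (Example B.1). Their league algorithm tolerates some misjudged pairs. However, it needs a different assumption, which can fail even when the every-pair condition holds [1, Example C.3].

**Main contributions.** We allow each incorrect solution an arbitrary set of exceptions among the correct solutions, of probability at most $\alpha p$. The assumption of [1] falls under $\alpha=0$. The table shows the cost of failure probability $\delta\le\min\{p,1/2\}$, with $\alpha$ fixed.

| Result | Systematic error | LLM calls |
|---|---|---|
| Knockout bound (1) | $\alpha=0$ | $O\big(\log^2(1/\delta)/(p\gamma^2)\big)$ |
| Theorem 3.1 | $\alpha<2/9$ | $O\big(\log(1/\delta)\log(2/p)/(p\gamma^2)\big)$, expected |
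| Theorem 2.3 and Corollary 2.7 | $\alpha<1/4$ | $\mathrm{poly}(1/p)\log(1/\delta)/\gamma^2$, expected |
| Theorem 2.4 | $\alpha>1/4$, small $p$ | no number suffices as $\delta\to0$ |

The threshold comes from an intersection property of tournaments (Lemma 2.2). The match results may be consistent with many different sets of correct candidates. Below $1/4$, all of these sets share a member.

## 2 A two-stage consensus-style algorithm

**Formal notations.** Fix the input problem. Let $\mu$ be the distribution of a generated solution and $G$ the set of correct solutions. Let $P(x,y)$ be the probability that one comparison declares $x$ the winner over $y$. We randomize the order of presentation and break ties by a fair coin, so $P(x,y)+P(y,x)=1$. As in [1], distinct calls use independent randomness.

A *match* consists of $K$ comparisons followed by a majority vote, with ties again broken by a fair coin. Logarithms are natural unless a base is shown.

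**Assumption 2.1.** There are $p>0$, $0<\gamma\le 1/2$ and $\alpha\ge0$ such that $\mu(G)\ge p$ and, for every incorrect solution $y$, the exception set

$$
E_y=\{x\in G: P(x,y)<1/2+\gamma\}
$$

satisfies $\mu(E_y)\le\alpha p$.

When $\mu(G)=p$, this says that each incorrect solution is at a disadvantage against a $1-\alpha$ fraction of the correct ones. It may beat the others with certainty. Nothing is assumed about two correct solutions or two incorrect solutions, and preferences may be cyclic.

Our algorithms take $p,\gamma,\alpha$ as inputs. Example B.2 shows that some knowledge of the scale $p$ is necessary for every $\alpha>0$.

Write $\alpha=1/4-\kappa$ with $\kappa>0$, and set $r=(1/4-\kappa/2)pN$. The algorithm has two stages.

1. *Generation.* Sample $N$ candidates independently from $\mu$.
2. *Aggregation.* Play one match between every two candidates. Call a set $S$ of candidates **plausible** if $|S|>4r$ and every candidate outside $S$ beats at most $r$ members of $S$. Output the first candidate that belongs to every plausible set.

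### 2.1 Analysis of success probability

The set of all candidates is plausible. The following lemma therefore shows that the output always exists.

**Lemma 2.2.** *Let $r\ge0$, and consider a tournament with more than $4r$ vertices. Call a vertex set $S$ plausible if $|S|>4r$ and each vertex outside $S$ beats at most $r$ vertices of $S$. Then some vertex belongs to every plausible set.*

For $r=0$, this is the classical fact that the top cycle of a tournament is nonempty. In that case the plausible sets are nested. For $r>0$ they need not be.

The algorithm succeeds whenever the correct candidates form a plausible set. This gives our main theorem.

**Theorem 2.3.** *Suppose Assumption 2.1 holds with $\alpha=1/4-\kappa<1/4$, and let $K\ge\frac1{2\gamma^2}\log\frac4{\kappa p}$. Then the consensus-style algorithm satisfies*

$$
\mathbb P(\text{failure})\le(N+1)\,e^{-\kappa^2pN/8}.
$$

The proofs are in Appendices A.1 and A.2. Unlike (1), this bound tends to zero with $K$ held fixed.

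No other algorithm can improve the constant $1/4$.

**Theorem 2.4.** *Let $0<p\le\varepsilon\le1/4$. There are a generator $\mu$, a judge $P$, and finitely many choices of $G$ with the following properties.*

- *Each choice has $\mu(G)=p$ and satisfies Assumption 2.1 with $\gamma=1/2$ and $\alpha=1/4+\varepsilon$.*
- *Every algorithm fails with probability at least $\varepsilon$ for one of the choices, even if it knows $\mu$ and $P$ and has unlimited compute.*

The proof is in Appendix A.3. For each $p\le1/4$, the two theorems place the critical value of $\alpha$ between $1/4$ and $1/4+p$.

**Remark 2.5.** The threshold also has an average-accuracy form. Suppose that $\mu(G)=p$ and that each incorrect solution wins a single comparison against a random correct solution with probability at most $\alpha<1/4$. Then the proof of Theorem 2.3 applies with $K=1$. The problems in Theorem 2.4 satisfy this condition with $\alpha=1/4+\varepsilon$. Accuracy above $1/2$ thus suffices when it holds for every pair, while the critical accuracy is $3/4$ when it is averaged over the correct opponent.

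### 2.2 Analysis of computational efficiency

The algorithm makes $N+K\binom N2$ calls in two parallel rounds, so its cost is quadratic in $\log(1/\delta)$. A standard confirmation step makes the expected cost linear.

**Lemma 2.6.** *Let $\theta\ge0$, $\Delta>0$ and $0<\delta\le1/2$ be given. Suppose that we can sample solutions from a distribution $\pi$ and run independent tests, each of which passes a solution $y$ with probability $s(y)$. Assume that $s(y)\le\theta$ for all incorrect $y$ and that $\mathbb E_{y\sim\pi}s(y)\ge\theta+\Delta$.*

*Then a correct solution can be found with probability at least $1-\delta$. The number of samples and tests is $O(\Delta^{-3}\log\frac1{\Delta\delta})$ in expectation and $O(\Delta^{-3}\log^2\frac1{\Delta\delta})$ in every run.*

We test a solution by entering it in a fresh tournament of fixed size.

**Corollary 2.7.** *Under the conditions of Theorem 2.3, failure probability $\delta\le1/2$ is achievable with $O\big(KN_0^5\log(N_0/\delta)\big)$ expected calls, where $N_0=O\big(\frac1{\kappa^2p}\log\frac1{\kappa p}\big)$.*

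Both proofs are in Appendix A.4. For every $\alpha<1/4$, the failure probability is therefore exponentially small in the expected total number of calls. The dependence on $p$ is heavy, and we find the plausible sets by exhaustive search. The next algorithm removes both drawbacks in a slightly smaller range of $\alpha$.

## 3 A league-style algorithm with self-play

The league algorithm of [1] draws opponents uniformly, so an incorrect candidate can win by beating other incorrect candidates. We instead shift the opponent distribution toward candidates that have been winning. We also cap the weight of each candidate, so that no exception set can carry much weight.

**The proposed algorithm.** In this section write $\alpha=2/9-\kappa$ with $\kappa>0$. We may assume $p\le1/2$. Otherwise, replace each sample with probability $1/2$ by an incorrect dummy that loses to every real solution. Assumption 2.1 then holds with $p/2$ in place of $p$.

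For a sufficiently large absolute constant $C$, set

$$
k=\Big\lceil\frac C{\kappa^2}\log\frac1{\kappa p\delta}\Big\rceil,\qquad
N=\Big\lceil\frac{3(1+\kappa)k}{4p}\Big\rceil,\qquad
\ell=\Big\lceil\frac{\kappa k}{16}\Big\rceil,
$$

$$
\eta=\frac\kappa{100},\qquad
R=\Big\lceil\frac1{\eta^2}\log\frac{eN}\ell\Big\rceil,\qquad
K=\Big\lceil\frac1{2\gamma^2}\log\frac4\kappa\Big\rceil.
$$

Let $\mathcal D$ be the set of probability vectors on $[N]$ whose entries are at most $1/k$.

1. *Generation.* Sample $N$ candidates, and let $\pi_1$ be uniform on $[N]$.
2. *League.* In each round $t=1,\dots,R$, every candidate $i$ independently draws an opponent from $\pi_t$ and plays a fresh match. A match against itself is a fair coin. Let $w_t(i)\in\{0,1\}$ indicate a win. Normalize the vector $(\pi_t(i)e^{\eta w_t(i)})_i$ to obtain $\tilde\pi_{t+1}$, and set
$$\pi_{t+1}=\arg\min_{\sigma\in\mathcal D}\mathrm{KL}(\sigma\,\|\,\tilde\pi_{t+1}).$$
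3. *Confirmation.* Put $\bar w=\frac1R\sum_{t=1}^R w_t$ and $\bar\pi=\frac1R\sum_{t=1}^R\pi_t$. Shortlist the $\ell$ candidates with the largest values of $\bar w$, and let $\hat s$ be the average of these values. Apply Lemma 2.6 to the uniform distribution on the shortlist, with $\theta=\hat s-\kappa/32$, $\Delta=\kappa/64$ and failure probability $\delta/2$. A candidate passes a test by winning a fresh match against an opponent drawn from $\bar\pi$.

The projection has the form $\pi_{t+1}(i)=\min\{1/k,\lambda\tilde\pi_{t+1}(i)\}$, and the normalizing constant $\lambda$ can be found by sorting.

**Analysis of success probability.** The league makes $\bar\pi$ an approximate equilibrium among the capped distributions. Against such an equilibrium, many correct candidates have a higher win rate than *every* incorrect candidate.

**Theorem 3.1.** *Suppose Assumption 2.1 holds with $\alpha=2/9-\kappa<2/9$. Let $0<\delta\le1/2$ and $\Lambda=\log\frac1{p\delta}$. The self-play algorithm fails with probability at most $\delta$. Its number of calls is*

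$$
O\Big(\frac{\Lambda\log(2/p)}{p\gamma^2}\Big)\ \text{ in expectation},\qquad
O\Big(\frac{\Lambda\log(2/p)}{p\gamma^2}+\frac{\Lambda^2}{\gamma^2}\Big)\ \text{ in every run}.
$$

*The implied constants are polynomial in $1/\kappa$, and the running time is polynomial in the number of calls.*

The proof is in Appendix A.5. For fixed $\kappa$ and $\delta\le p$, even the bound for every run is of no larger order than the cost given by (1). The expected cost is then optimal up to the factor $\log(2/p)$, by the following standard change-of-measure bound (Appendix A.6).

**Proposition 3.2.** *Let $p,\gamma\le1/4$. Consider an algorithm that learns about its candidates only through comparisons and outputs one of them. Suppose that on every problem satisfying Assumption 2.1 with $\alpha=0$, it makes at most $T$ expected calls and fails with probability at most $\delta$. Then $T\ge\frac1{60p\gamma^2}\log\frac1{4\delta}$.*

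## 4 Related works

The model and the closest earlier results are those of Chen et al. [1]. Later work develops pairwise selection empirically [3, 4]. We know of no earlier threshold for vanishing failure probability under Assumption 2.1.

Selection from noisy comparisons has been studied under a total order with independent errors [5, 6], and with adversarial answers on pairs of nearly equal value [7]. In our setting, systematic errors occur between acceptable and unacceptable outputs. Reductions from bipartite ranking to classification [8, 9] allow such errors, but bound the ranking loss by a multiple of the pairwise error. Those bounds do not vanish with more comparisons. The top cycle, which Lemma 2.2 generalizes, is treated in [10].

Several of our tools are borrowed. Equilibria of a preference matrix are known as maximal lotteries [11] or von Neumann winners [12]. Computing equilibria by multiplicative weights follows Freund and Schapire [13], and the projected update follows [14, 15]. Lemma 2.6 and Proposition 3.2 are routine versions of arguments for bandits with many good arms [16, 17]. The recursion in Example B.1 is the Stein–Ulam map studied by Zakharevich [18]. The new ingredients are the intersection lemma, the matching construction, and the analysis of capped equilibria in Step 3 of Appendix A.5.

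## 5 Limitations and future work

For $2/9\le\alpha<1/4$, we do not know whether polynomial time or nearly linear dependence on $1/p$ is possible. We also leave open the exact threshold for a fixed $p$, and whether the factor $\log(2/p)$ in Theorem 3.1 is needed. The results are theoretical, and the constants in the cost bounds are not optimized. Assumption 2.1 still concerns every incorrect solution, so it excludes one that fools the judge against most correct opponents.

## Appendix A: Proofs of main theorems

We use the following Chernoff bounds for a binomial variable $X$ and $t>0$:

$$
\begin{aligned}
\mathbb P(X\le\nu-t)&\le e^{-t^2/(2\nu)} &&\text{if }\mathbb EX\ge\nu,\\
\mathbb P(X\ge\nu+t)&\le e^{-t^2/(2(\nu+t))} &&\text{if }\mathbb EX\le\nu.
\end{aligned}\tag{2}
$$

By Hoeffding's inequality, an incorrect $y$ wins a match against $x\in G\setminus E_y$ with probability at most $e^{-2K\gamma^2}$.

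### A.1 Proof of Lemma 2.2

Choose plausible sets $S_1,S_2$, possibly equal, whose intersection is as small as possible. Put

$$
I=S_1\cap S_2,\qquad U_i=S_i\setminus I,\qquad c=|I|,\qquad a_i=|U_i|,
$$

and assume $a_1\le a_2$. Let $e_i$ count the wins of vertices in $U_i$ over vertices in $I$.

*Upper bounds on $e_i$.* A vertex of $U_1$ lies outside $S_2=I\cup U_2$, so it has at most $r$ wins in that set. The same holds with the indices exchanged. Each of the $a_1a_2$ matches between $U_1$ and $U_2$ is a win for one side. Hence

$$
e_1\le ra_1,\qquad e_1+e_2+a_1a_2\le r(a_1+a_2).\tag{3}
$$

*Lower bounds on $e_i$.* Suppose that no vertex belongs to all plausible sets. Fix $v\in I$ and a plausible set $S$ that omits $v$. Minimality gives $|S\cap S_i|\ge c$, and so $|S_i\setminus S|\le a_i$.

The vertex $v$ has at most $r$ wins in $S$. It has at most $a_i-1$ wins in $S_i\setminus S$, because it belongs to that set. Thus it has at most $r+a_i-1$ wins in $S_i$. Summing over $v\in I$ gives

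$$
\frac{c(c-1)}2+ca_i-e_i\le c(r+a_i-1).
$$

It follows that

$$
e_i\ge\frac{c^2}2-rc\qquad(i=1,2).\tag{4}
$$

This also holds when $I$ is empty.

*Case $a_1\ge r$.* By (3) and (4),

$$
(c-r)^2+(a_1-r)^2\le(c-r)^2+(a_1-r)(a_2-r)\le2r^2.
$$

The Cauchy–Schwarz inequality gives $(c-r)+(a_1-r)\le2r$, so $|S_1|=c+a_1\le4r$.

*Case $a_1<r$.* Now $c^2/2-rc\le e_1\le r^2$, so $c\le(1+\sqrt3)r$. Hence $|S_1|\le(2+\sqrt3)r\le4r$.

Both cases contradict the plausibility of $S_1$. ∎

### A.2 Proof of Theorem 2.3

For use in Corollary 2.7, we also allow one candidate to be a fixed incorrect solution instead of a sample. We may assume $\kappa N\ge1$, since otherwise the claimed bound exceeds one. Let $S$ be the set of correct candidates.

The size of $S$ is binomial with mean at least $p(N-1)\ge(1-\kappa)pN$. Since $4r=(1-2\kappa)pN$, (2) gives

$$
\mathbb P(|S|\le4r)\le e^{-\kappa^2pN/2}.
$$

Now condition on candidate $i$ being an incorrect solution $y$. For each other sampled candidate, consider the event that it is correct and loses to $y$. These events are independent and have a common probability, which is at most

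$$
\mu(E_y)+e^{-2K\gamma^2}\le(\alpha+\kappa/4)p.
$$

The number of wins of $i$ in $S$ is therefore binomial with mean at most $r-\kappa pN/4$. By (2) and $r\le pN/4$, it exceeds $r$ with probability at most

$$
\exp\Big(-\frac{(\kappa pN/4)^2}{2r}\Big)\le e^{-\kappa^2pN/8}.
$$

A union bound shows that $S$ is plausible except with probability $(N+1)e^{-\kappa^2pN/8}$. When $S$ is plausible, the output belongs to it. ∎

### A.3 Proof of Theorem 2.4

Let $m=\lfloor1/\varepsilon\rfloor$. Then $mp\le1$ and $m-1\ge1/(2\varepsilon)$.

*Generator.* For $i\in[m]$ and $s\in\{0,1\}$, there are solutions $u_{i,s}$ and $v_{i,s}$ with

$$
\mu(u_{i,s})=\frac p{4(m-1)},\qquad \mu(v_{i,s})=\frac p4.
$$

Their total mass is at most $mp\le1$. The remaining mass goes to a solution $z$ that always loses to all the others.

*Judge.* The following outcomes are deterministic.

- For $i<j$, $u_{i,s}$ beats $u_{j,t}$ if $s=t$ and loses otherwise.
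- For $i<j$, $v_{i,s}$ beats $v_{j,t}$ if $s=t$ and loses otherwise.
- $v_{i,s}$ beats $u_{j,t}$ if $i=j$ and loses otherwise.

All remaining comparisons are fair coins.

*Correct sets.* For $i\in[m]$, let

$$
G_i=\{u_{j,s}:j\ne i,\ s\in\{0,1\}\}\cup\{v_{i,0},v_{i,1}\}.
$$

Then $\mu(G_i)=p$. Every comparison between $G_i$ and its complement is deterministic, so the exception set of $y\notin G_i$ consists of the members of $G_i$ that $y$ beats. There are three cases.

- The solution $z$ beats none of them.
- The solution $u_{i,s}$ beats one of $u_{j,0},u_{j,1}$ for each $j\ne i$, and loses to $v_{i,0}$ and $v_{i,1}$. Its exception set has mass $p/4$.
- For $j\ne i$, the solution $v_{j,s}$ beats $u_{j,0}$, $u_{j,1}$, one of $v_{i,0},v_{i,1}$, and nothing else in $G_i$. Its exception set has mass $\frac p{2(m-1)}+\frac p4\le(\frac14+\varepsilon)p$.

So every $G_i$ satisfies Assumption 2.1 with the stated parameters.

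The generator and judge do not depend on $i$, so neither does the distribution of an algorithm's output. Since $\bigcap_iG_i=\varnothing$, the $m$ failure probabilities sum to at least one. One of them is at least $1/m\ge\varepsilon$. ∎

### A.4 Proofs of Lemma 2.6 and Corollary 2.7

*The lemma.* Put $J=\lceil4\Delta^{-1}\log(2/\delta)\rceil$ and $n=\lceil8\Delta^{-2}\log(2J/\delta)\rceil$. Draw up to $J$ solutions from $\pi$ and test each one $n$ times. Accept the first whose pass frequency is at least $\theta+\Delta/4$. If none is accepted, return the last.

By Hoeffding's inequality, an incorrect solution is accepted with probability at most $e^{-n\Delta^2/8}\le\delta/(2J)$. Likewise, a solution with $s(y)\ge\theta+\Delta/2$ is accepted with probability at least $1/2$. Such solutions have $\pi$-probability at least $\Delta/2$, since $s-\theta$ is at most one and has mean at least $\Delta$.

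Each draw is therefore accepted with probability at least $\Delta/4$. The failure probability is at most $\delta/2+e^{-J\Delta/4}\le\delta$. The number of tests is at most $4n/\Delta$ in expectation and at most $Jn$ always. ∎

*The corollary.* Let $N_0$ be the least positive integer with

$$
(N_0+1)e^{-\kappa^2pN_0/8}\le\frac1{2N_0}.
$$

It has the stated order. To test $y$, insert it at a uniformly random position among $N_0-1$ fresh samples and run the aggregation stage. Pass $y$ if its position is selected.

If $y$ is incorrect, it passes with probability at most $1/(2N_0)$ by Appendix A.2. If $y\sim\mu$, its position is independent of the resulting tournament, so it passes with probability $1/N_0$. Apply Lemma 2.6 with $\pi=\mu$ and $\theta=\Delta=1/(2N_0)$. Each test uses at most $KN_0^2$ calls. ∎

### A.5 Proof of Theorem 3.1

Let $Q_{ij}$ be the probability that candidate $i$ wins a match against candidate $j$. Then $Q_{ij}+Q_{ji}=1$. Writing $|u|$ for the total mass of a nonnegative vector, we have

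$$
u^\top Qv+v^\top Qu=|u||v|,\qquad u^\top Qu=|u|^2/2.\tag{5}
$$

**Step 1: the sample.** The expected number of correct candidates is at least $3(1+\kappa)k/4$. Given that a candidate is an incorrect solution $y$, the expected number of candidates in $E_y$ is at most

$$
\alpha p(N-1)\le\tfrac34\alpha(1+\kappa)k\le\big(\tfrac16-\tfrac{7\kappa}{12}\big)k.
$$

By (2), the following two statements hold except with probability $(N+1)e^{-\kappa^2k/48}$.

- At least $3k/4$ candidates are correct.
- For every incorrect candidate $y$, at most $(1/6-\kappa/2)k$ candidates lie in $E_y$.

Fix such a sample and put $\rho=1/6-\kappa/4$. Let $v$ be any nonnegative vector supported on the correct candidates, with entries at most $1/k$ and $|v|\le1$. Since $e^{-2K\gamma^2}\le\kappa/4$,

$$
(Qv)_i\le\rho\quad\text{for every incorrect candidate }i.\tag{6}
$$

**Step 2: the league finds an approximate equilibrium.** Put $s=Q\bar\pi$. Given the earlier rounds, the coordinates of $w_t$ are independent and have mean vector $Q\pi_t$. For a fixed set $S$ of $\ell$ candidates, the Azuma–Hoeffding inequality shows that

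$$
\Big|\frac1\ell\sum_{i\in S}(\bar w_i-s_i)\Big|\le\eta\tag{7}
$$

except with probability $2e^{-2\eta^2R\ell}\le2(eN/\ell)^{-2\ell}$. There are at most $(eN/\ell)^\ell$ such sets. Hence (7) holds for all of them except with probability $2e^{-\ell}$.

By (5), $\pi_t^\top w_t$ has conditional mean $1/2$. Since $\sum_i\pi_t(i)^2\le1/k$, the same inequality gives

$$
\frac1R\sum_t\pi_t^\top w_t\le\frac12+\eta\tag{8}
$$

except with probability $e^{-2\eta^2Rk}\le e^{-\ell}$. Assume (7) and (8) from now on.

Fix $\sigma\in\mathcal D$. The Pythagorean inequality for relative entropy, followed by Hoeffding's lemma, gives

$$
\mathrm{KL}(\sigma\|\pi_{t+1})\le\mathrm{KL}(\sigma\|\tilde\pi_{t+1})
\le\mathrm{KL}(\sigma\|\pi_t)-\eta(\sigma-\pi_t)^\top w_t+\eta^2/8.
$$

Sum over $t$ and use $\mathrm{KL}(\sigma\|\pi_1)\le\log(N/k)\le\eta^2R$. This yields

$$
\sigma^\top\bar w\le\frac1R\sum_t\pi_t^\top w_t+\frac98\eta.
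$$

Since $\ell\le k$, the vector $\sigma$ is a mixture of uniform distributions on sets of size $\ell$. So (7) gives $\sigma^\top s\le\sigma^\top\bar w+\eta$. Together with (8),

$$
\sigma^\top Q\bar\pi\le\frac12+\frac{25}8\eta=\frac12+\frac\kappa{32}\qquad\text{for all }\sigma\in\mathcal D.\tag{9}
$$

**Step 3: many correct candidates outscore all incorrect ones.** Write $\bar\pi=g+u$, where $g$ is supported on the correct candidates and $u$ on the incorrect ones. Put

$$
h=|g|,\qquad\beta=|u|=1-h,\qquad E=u^\top Qg,\qquad\theta^*=\beta+\rho.
$$

By (6), every incorrect candidate has $s_i\le\theta^*$. By (5),

$$
D:=\sum_i g_i(s_i-\theta^*)=\frac{h^2}2-\rho h-E.
$$

We claim that $D\ge\kappa/8$.

If $h\ge3/4$, then (6) gives $E\le\rho\beta$, and so $D\ge h^2/2-\rho\ge9/32-1/6\ge\kappa/8$.

Suppose $h<3/4$, so that $\beta>1/4$. At least $3k/4$ candidates are correct. We can therefore choose $g'\ge g$ supported on them, with entries at most $1/k$ and $|g'|=3/4$. The vector $\sigma=g'+u/(4\beta)$ belongs to $\mathcal D$. By (5) and (6),

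$$
g'^\top Qg\ge\frac{h^2}2,\qquad g'^\top Qu\ge\beta\Big(\frac34-\rho\Big),\qquad u^\top Q\bar\pi=E+\frac{\beta^2}2.
$$

Substituting into (9) gives

$$
\frac{h^2}2+\beta\Big(\frac78-\rho\Big)+\frac E{4\beta}\le\frac12+\frac\kappa{32}.
$$

Since $1-h^2=\beta(1+h)$, it follows that $E\le\beta^2(2h-\frac32+4\rho)+\kappa/8$. Inserting $\rho=1/6-\kappa/4$, we obtain

$$
\begin{aligned}
D&\ge\frac{h^2}2-\frac h6-(1-h)^2\Big(2h-\frac56\Big)+\frac\kappa4(h+4\beta^2)-\frac\kappa8\\
&=\Big(h-\frac12\Big)^2\Big(\frac{10}3-2h\Big)+\frac\kappa4(h+4\beta^2)-\frac\kappa8.
\end{aligned}
$$

The first term is nonnegative, and $h+4\beta^2\ge h+\beta=1$. This proves the claim.

Since $s_i-\theta^*\le1$, the candidates with $s_i\ge\theta^*+\kappa/16$ have $g$-mass at least $\kappa/16$. Each has mass at most $1/k$, so there are at least $\ell$ of them.

**Step 4: confirmation.** Apply (7) to $\ell$ of the candidates just found. The shortlist maximizes the average of $\bar w$, so $\hat s\ge\theta^*+\kappa/16-\eta$. Hence $\theta=\hat s-\kappa/32\ge\theta^*$, and every incorrect candidate has $s_i\le\theta$.

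Now apply (7) to the shortlist. Its average value of $s$ is at least $\hat s-\eta\ge\theta+\kappa/64$. The hypotheses of Lemma 2.6 therefore hold.

The total failure probability is at most

$$
(N+1)e^{-\kappa^2k/48}+3e^{-\ell}+\delta/2,
$$

which is at most $\delta$ when $C$ is large enough. The first two stages make at most $N(1+RK)$ calls, and each confirmation test makes at most $K$. The stated costs follow from the parameter choices and Lemma 2.6. ∎

### A.6 Proof of Proposition 3.2

Stop the algorithm after $M=\lceil4T\rceil$ calls. It must generate a candidate, so $T\ge1$ and $M\le5T$. Let candidates be correct independently with probability $p$, and consider two joint laws of the labels and the transcript.

- Under $\mathbb P_0$, all comparisons are fair coins.
- Under $\mathbb P_1$, a correct candidate beats an incorrect one with probability $1/2+\gamma$, and all other comparisons are fair.

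Let $A$ be the event that the algorithm outputs an incorrect candidate within $M$ calls. Then $\mathbb P_1(A)\le\delta$.

Under $\mathbb P_0$, the transcript is independent of the labels. It has the same law as on the admissible problem where every solution is correct and the judge is a fair coin. Markov's inequality gives $\mathbb P_0(A)\ge\frac34(1-p)\ge\frac12$.

Under $\mathbb P_0$, each queried pair has different labels with probability at most $2p$. Such a query contributes $-\frac12\log(1-4\gamma^2)\le3\gamma^2$ to the relative entropy, and other calls contribute nothing. Data processing and the chain rule give

$$
\frac12\log\frac1\delta-\log2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le6p\gamma^2M\le30p\gamma^2T.\qquad∎
$$

## Appendix B: Examples for understanding the assumption

**Example B.1 (the knockout tournament has no scaling law for any $\alpha>0$).** Let $0<\alpha,p<1$. There are correct solutions $A$ and $B$, of mass $(1-\alpha)p$ and $\alpha p$, and an incorrect solution $Z$ of mass $1-p$. With certainty, $B$ beats $A$, $A$ beats $Z$, and $Z$ beats $B$. Assumption 2.1 holds.

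For every $K$, one knockout round changes the probabilities $(a,b,z)$ of the three solutions to

$$
a'=a(1+z-b),\qquad b'=b(1+a-z),\qquad z'=z(1+b-a).
$$

All three stay positive. Suppose that $z\le1/10$ from some round on. While $a\ge1/5$, the value $b$ grows by a factor of at least $1.1$ per round, so eventually $a<1/5$. From then on $b>0.7$, the value $a$ decreases, and $z$ grows by a factor of at least $1.5$ per round. This is a contradiction. The failure probability therefore exceeds $1/10$ for infinitely many $N$.

**Example B.2 (some knowledge of $p$ is necessary).** Suppose that an algorithm is told only that $\mu(E_y)\le\alpha\mu(G)$ for all incorrect $y$, for some $\alpha>0$. Choose an integer $m\ge\max\{2,1/\alpha\}$.

Take solutions $u_1,\dots,u_m$ of weight one and solutions $v_1,\dots,v_m$ of weights $W_i=m^2(m+1)^{i-1}$. Let $\mu$ be proportional to weight. With certainty, $v_i$ beats $u_i$, loses to every other $u_j$, and beats $v_j$ for $j>i$. The remaining comparisons are arbitrary. Consider the correct sets

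$$
G_0=\{u_1,\dots,u_m\},\qquad G_i=\{u_j:j\ne i\}\cup\{v_1,\dots,v_i\}\quad(i\in[m]).
$$

Under $G_0$, each incorrect solution beats a $1/m$ fraction of the correct weight. Under $G_i$, the exception set of $v_j$ with $j>i$ has weight one, and that of $u_i$ has weight at most $m+\sum_{j<i}W_j=W_i/m$. All $m+1$ sets thus satisfy the stated condition.

Their intersection is empty. Every algorithm therefore fails with probability at least $1/(m+1)$ on one of them.
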